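\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\barg}{\bar g}
\newcommand{\defin}{\triangleq}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.}\ }

\title{A Short Convergence Proof for Incremental Surrogate Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental surrogate methods minimize an average of $T$ functions by storing a
model of each function and refreshing one model at a time. Mairal proved that
for $L$-smooth, $\mu$-strongly convex functions, quadratic lower models give
the linear rate $1-1/(3T)$ whenever $T\ge 2L/\mu$. We derive this theorem from
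one identity and one textbook inequality. The identity expresses the fact that
refreshing a model adds to it the tangent of its own error. The proof gives
better constants, and it works for all $T>L/\mu-1$, which we show to be the
exact threshold for convergence. It also covers the proximal variant of the
method. Finally, we give short proofs of the non-convex and convex guarantees
for upper models, and we correct two points in their original statements.
\end{abstract}

\section{Introduction}\label{sec:intro}
Many optimization algorithms replace the objective by a simpler function,
called a surrogate, and move to a minimizer of the surrogate~\cite{lange}.
For a problem of the form
\begin{equation}\label{eq:prob}
  \min_{\theta\in\Theta}\Big[f(\theta)\defin\frac1T\sum_{t=1}^T f^t(\theta)\Big],
\end{equation}
with $\Theta\subseteq\R^p$ convex, one may keep a surrogate for each term and
update only one of them per iteration. This idea underlies the incremental EM
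algorithm of Neal and Hinton~\cite{neal}. Mairal~\cite{mairal13,mairal}
developed it into a general scheme named MISO.

When the surrogates are upper bounds, MISO applies to non-convex and convex
problems, but its complexity bounds are no better than those of a batch method.
The strongest result of~\cite{mairal}, Proposition~3.4 there, concerns the
variant MISO$\mu$, which uses quadratic lower bounds. Suppose that the $f^t$ are
$L$-smooth and $\mu$-strongly convex on $\Theta=\R^p$, and that $T\ge2L/\mu$.
The theorem states that, for all $n\ge1$,
\begin{equation}\label{eq:target}
  \E[f(\theta_n)-f^\star]\le\Big(1-\frac1{3T}\Big)^n\,
  \frac{2T}{\mu}\|\nabla f(\theta_0)\|^2,
\end{equation}
where $f^\star$ is the minimum of $f$. If in addition
$f^t\ge\frac\mu2\|\cdot\|^2$ for all $t$, and the method starts from these lower
bounds, then the same holds with $Tf^\star$ in place of
$\frac{2T}{\mu}\|\nabla f(\theta_0)\|^2$.

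The original proof follows the minimum value of the averaged surrogate, by
analogy with the dual value in the SDCA method of Shalev-Shwartz and
Zhang~\cite{sdca}. Lin, Mairal and Harchaoui~\cite[Appendix~D]{lin} extended
this strategy, through several auxiliary lemmas, to a proximal algorithm, and
reached the rate $1-1/(2T)$. These two works are the closest to ours. Other
analyses build Lyapunov functions and treat neighboring algorithms. Defazio,
Caetano and Domke~\cite{finito} use four terms and half the step size $1/\mu$ of
MISO$\mu$. Two terms suffice in~\cite{bietti,dualfree}, where the update is
damped, and in~\cite{qian}, where the step size is about $T/(6L)$.

Our purpose is to prove~\eqref{eq:target} more simply. We keep the quantity
followed in~\cite{mairal}, but we compute its increment exactly, in terms of
the value and the gradient of a single error function at the current point.
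Since this function is smooth and non-negative, its value controls its
gradient, and the rate follows. There are no estimates to combine and no weights
to choose. No result of~\cite{mairal}, or of any other convergence analysis, is
used.

Section~\ref{sec:scheme} recalls the algorithm and the one lemma that we need.
Section~\ref{sec:lower} proves the main theorem and draws two further
consequences from the proof. Section~\ref{sec:upper} treats the remaining
guarantees of~\cite{mairal} for MISO, and Section~\ref{sec:ccl} concludes.
Standard definitions and two counterexamples are collected in the appendices.

\section{Incremental minimization of surrogate functions}\label{sec:scheme}
The scheme is given in Algorithm~\ref{alg:miso}. Throughout, $\|\cdot\|$ is the
Euclidean norm and $\barg_n\defin\frac1T\sum_t g_n^t$ is the averaged surrogate.
For convex problems, $\theta^\star$ is a minimizer of $f$ on $\Theta$ and
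$f^\star\defin f(\theta^\star)$.

\begin{algorithm}[ht]
\caption{The scheme MISO of~\cite{mairal}.}\label{alg:miso}
\begin{algorithmic}[1]
\STATE Start from $\theta_0\in\Theta$ and from one surrogate $g_0^t$ for each $f^t$.
\FOR{$n=1,2,\ldots$}
\STATE Draw $t_n$ uniformly from $\{1,\ldots,T\}$, independently of the past.
\STATE Let $g_n^{t_n}$ be a surrogate of $f^{t_n}$ built at $\theta_{n-1}$, and
keep $g_n^t=g_{n-1}^t$ for $t\ne t_n$.
\STATE Let $\theta_n$ be a minimizer of $\barg_n$ on $\Theta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A function $h$ is $M$-smooth if it has an $M$-Lipschitz gradient. Integrating
the gradient along a segment then gives, for all $\theta$ and $z$,
\begin{equation}\label{eq:descent}
  h(\theta+z)\le h(\theta)+\nabla h(\theta)^\top z+\frac M2\|z\|^2 .
\end{equation}
The following consequence is classical (see, e.g.,~\cite{nesterov}).

\begin{lemma}[Gradient of a non-negative function]\label{lem:self}
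If $h\ge0$ satisfies~\eqref{eq:descent} with $M\ge0$, then
$\|\nabla h(\theta)\|^2\le2Mh(\theta)$ for all $\theta$.
\end{lemma}
\begin{proof}
For $M>0$, the choice $z=-\nabla h(\theta)/M$ gives
$0\le h(\theta)-\|\nabla h(\theta)\|^2/(2M)$. The case $M=0$ follows by letting
$M$ decrease to $0$.
\end{proof}

\section{MISO with minorizing surrogates}\label{sec:lower}
In this section, every $f^t$ is $L$-smooth and $\mu$-strongly convex on
$\Theta=\R^p$. Thus $f^t$ lies above each of the quadratics
\[
  q^t_\kappa:\theta\mapsto f^t(\kappa)+\nabla f^t(\kappa)^\top(\theta-\kappa)
  +\frac\mu2\|\theta-\kappa\|^2 .
\]
The method MISO$\mu$ is Algorithm~\ref{alg:miso} with
$g_n^{t_n}=q^{t_n}_{\theta_{n-1}}$.

\subsection{Smooth unconstrained optimization}
We prove the main theorem in a slightly stronger form, with the rate $1-\tau$,
where
\[
  \tau\defin\frac1T\Big(1-\frac{L-\mu}{\mu T}\Big).
\]

\begin{proposition}[Linear convergence of MISO$\mu$]\label{prop:main}
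Suppose that $T>L/\mu-1$, so that $\tau>0$, and let $n\ge1$.
\begin{itemize}
\item[\rm(i)] If $g_0^t=q^t_{\theta_0}$ for all $t$, then
\[
  \E[f(\theta_n)-f^\star]\le(1-\tau)^{n-1}\frac{L}{2\mu^2}\|\nabla f(\theta_0)\|^2 .
\]
\item[\rm(ii)] If $\theta_0=0$ and $g_0^t=\frac\mu2\|\cdot\|^2\le f^t$ for all $t$, then
\[
  \E[f(\theta_n)-f^\star]\le(1-\tau)^{n}\frac L\mu f^\star .
\]
\end{itemize}
\end{proposition}

\begin{proof}
Each $g_n^t$ is a quadratic with Hessian $\mu I$ that lies below $f^t$. With
$m_n\defin\min\barg_n$, we therefore have
\begin{equation}\label{eq:model}
  \barg_n(\theta)=m_n+\frac\mu2\|\theta-\theta_n\|^2\le f(\theta)
\end{equation}
for $n\ge1$, and also for $n=0$ in case~(ii). Fix such an $n$.

\step{One iteration}
Let $t=t_{n+1}$, and let $h\defin f^t-g_n^t\ge0$ be the error of the surrogate
being replaced. The difference $g_{n+1}^t-g_n^t$ is affine, and it has the same
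value and gradient as $h$ at~$\theta_n$. Hence
\[
  \barg_{n+1}(\theta_n+z)=m_n+\frac\mu2\|z\|^2
  +\frac1T\big(h(\theta_n)+\nabla h(\theta_n)^\top z\big).
\]
Since $f^t$ is $L$-smooth and $g_n^t$ has Hessian $\mu I$, the function $h$
satisfies~\eqref{eq:descent} with $M=L-\mu$. Minimizing over $z$ and applying
Lemma~\ref{lem:self}, we get
\begin{equation}\label{eq:key}
  m_{n+1}-m_n=\frac{h(\theta_n)}{T}-\frac{\|\nabla h(\theta_n)\|^2}{2\mu T^2}
  \;\ge\;\tau\,h(\theta_n).
\end{equation}
The average of $h(\theta_n)$ over the $T$ choices of $t$ is
$f(\theta_n)-m_n\ge f^\star-m_n$. Thus
\begin{equation}\label{eq:contract}
  \E[f^\star-m_{n+1}]\le(1-\tau)\,\E[f^\star-m_n].
\end{equation}

\step{Objective values}
Smoothness of $f$ at $\theta^\star$, followed by~\eqref{eq:model} at
$\theta=\theta^\star$, gives
\begin{equation}\label{eq:transfer}
  f(\theta_n)-f^\star\le\frac L2\|\theta_n-\theta^\star\|^2\le\frac L\mu(f^\star-m_n).
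\end{equation}
Now iterate~\eqref{eq:contract}. In case~(ii), start from $m_0=0$. In case~(i),
we have $\barg_1=\barg_0$, so start from
$m_1=f(\theta_0)-\frac1{2\mu}\|\nabla f(\theta_0)\|^2
\ge f^\star-\frac1{2\mu}\|\nabla f(\theta_0)\|^2$.
\end{proof}

When $T\ge2L/\mu$, we have $\tau\ge1/(2T)$, $L/\mu\le T/2$, and
$1-1/(2T)\ge3/4$. The two bounds are then at most
\[
  \Big(1-\frac1{2T}\Big)^n\frac{T}{3\mu}\|\nabla f(\theta_0)\|^2
  \qquad\text{and}\qquad
  \Big(1-\frac1{2T}\Big)^n\frac{Tf^\star}{2}.
\]
This proves both assertions of~\cite[Proposition~3.4]{mairal}.

For comparison, the proof in~\cite{mairal} establishes two separate relations
for $m_{n+1}$, in which $\|\theta_{n+1}-\theta_n\|^2$ appears with opposite
signs. It adds them with weights $2$ and~$1$ to eliminate this term, and then
uses the sum a second time to recover objective values. All of this is replaced
by the two lines~\eqref{eq:key} and~\eqref{eq:transfer}, in which the new
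iterate $\theta_{n+1}$ never appears.

The ingredients taken separately are known. Lemma~\ref{lem:self} is used
in~\cite{mairal}, though only for non-convex problems. For $h=f^t-q^t_\kappa$,
it is the interpolation inequality for smooth strongly convex
functions~\cite{taylor}, a version of which is among the estimates combined
in~\cite{finito}. Passing from distances to objective values by smoothness is
standard; see, e.g.,~\cite{bietti}. The one-step bound for SDCA~\cite{sdca} also
consists of a linear gain and a quadratic loss. There, the loss is absorbed by
the strong convexity of the conjugate functions, through a term that vanishes
when the update is not damped. In~\eqref{eq:key}, the gain itself absorbs the loss.

\subsection{The exact sample size condition}
The inequality in~\eqref{eq:key} is attained by a quadratic. This
shows that the condition on $T$ cannot be weakened.

\begin{proposition}[Convergence threshold]\label{prop:sharp}
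Initialize MISO$\mu$ as in Proposition~\ref{prop:main}(i). If $T>L/\mu-1$, then
$\theta_n\to\theta^\star$ almost surely. If $T\le L/\mu-1$,
$f^t=\frac L2\|\cdot\|^2$ for all $t$, and $\theta_0\ne0$, then the event
$\theta_n\to\theta^\star$ has probability zero.
\end{proposition}
\begin{proof}
In the first case, \eqref{eq:contract} and~\eqref{eq:transfer} give
$\E\sum_n\|\theta_n-\theta^\star\|^2<\infty$.

In the second case, $\theta^\star=0$ and
$f^t-q_\kappa^t=\frac{L-\mu}2\|\cdot-\kappa\|^2$, so that
$\|\nabla h\|^2=2(L-\mu)h$. The identity in~\eqref{eq:key} holds for every $T$,
and it now reads $m_{n+1}-m_n=\tau h(\theta_n)\le0$. Hence
$m_n\le m_1=\frac L2(1-\frac L\mu)\|\theta_0\|^2<0$ for all $n\ge1$. Almost
surely, every index is drawn infinitely often. On this event, $\theta_n\to0$
would force all stored points $\kappa$ to tend to~$0$, and thus
$m_n=\barg_n(\theta_n)\to0$, a contradiction.
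\end{proof}

\subsection{Composite optimization}
Consider now $F\defin f+\psi$, with $\psi$ proper, closed and convex, and let
$F^\star\defin\min F$. The method MISO-Prox of~\cite{lin} starts from quadratics
$g_0^t\le f^t$ with Hessian $\mu I$. For a fixed $\gamma\in(0,1]$, it uses the
damped update
\[
  g_n^{t_n}=(1-\gamma)\,g_{n-1}^{t_n}+\gamma\,q^{t_n}_{\theta_{n-1}} .
\]
For all $n\ge0$, the point $\theta_n$ minimizes $\barg_n+\psi$, and we write
$m_n\le F^\star$ for the minimum. The same computation applies, and it needs no
property of proximal operators.

\begin{proposition}[Linear convergence of MISO-Prox]\label{prop:prox}
If $\tau_\gamma\defin\frac\gamma T\big(1-\frac{\gamma(L-\mu)}{\mu T}\big)>0$,
then for all $n\ge0$,
\[
  \E[F(\theta_n)-m_n]\le\frac{(1-\tau_\gamma)^n}{\tau_\gamma}(F^\star-m_0),
  \qquad
  \E[F(\theta_n)-F^\star]\le\frac{(1-\tau_\gamma)^{n+1}}{\tau_\gamma}(F^\star-m_0).
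\]
\end{proposition}
\begin{proof}
The surrogates remain quadratic lower bounds with Hessian $\mu I$, and strong
convexity gives $(\barg_n+\psi)(\theta_n+z)\ge m_n+\frac\mu2\|z\|^2$. With $h$
as before, the next iteration adds
$\frac\gamma T(h(\theta_n)+\nabla h(\theta_n)^\top z)$ to the left-hand side. As
in~\eqref{eq:key}, we obtain $m_{n+1}-m_n\ge\tau_\gamma h(\theta_n)$, and
$h(\theta_n)$ has average $F(\theta_n)-m_n$. With
$\Delta_n\defin\E[F^\star-m_n]\ge0$, this yields
\[
  \tau_\gamma\Delta_n\le\tau_\gamma\E[F(\theta_n)-m_n]\le\Delta_n-\Delta_{n+1}\le\Delta_n .
\]
Thus $\Delta_n\le(1-\tau_\gamma)^n\Delta_0$ and
$\E[F(\theta_n)-m_n]\le\Delta_n/\tau_\gamma$. Subtracting $\Delta_n$ from both
sides of the last inequality gives the second bound.
\end{proof}

The choice $\gamma=\min\big(1,\frac{\mu T}{2(L-\mu)}\big)$ gives
$\tau_\gamma\ge\frac{\gamma}{2T}\ge\min\big(\frac1{2T},\frac\mu{4L}\big)$, and we
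recover~\cite[Theorem~4.1]{lin}.

\section{MISO with majorizing surrogates}\label{sec:upper}
We turn to Propositions~3.1--3.3 of~\cite{mairal}, which are independent of the
main theorem. The set $\Theta$ is again any convex set, and the surrogates are
the majorizing first-order surrogates of that paper.

\begin{definition}[Upper surrogates]\label{def:upper}
A function $g$ is an \emph{upper $L$-surrogate} of $\varphi$ at $\kappa$ if
$g-\varphi$ is $L$-smooth, non-negative everywhere, and zero at $\kappa$.
\end{definition}

The gradient of $g-\varphi$ vanishes at its minimizer $\kappa$,
so~\eqref{eq:descent} gives
\begin{equation}\label{eq:upper}
  0\le g(\theta)-\varphi(\theta)\le\frac L2\|\theta-\kappa\|^2 .
\end{equation}
The assumptions on surrogates below include the initial ones, which are built
at $\theta_0$.

\subsection{Non-convex analysis}
One argument covers both~\cite[Proposition~3.2]{mairal} and its special
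case~\cite[Proposition~3.1]{mairal}, in which each map $e^t$ is the identity.

\begin{proposition}[Asymptotic stationarity]\label{prop:nonconvex}
Let $f$ be bounded below and have directional derivatives
$\nabla f(\theta,\theta'-\theta)$ for all $\theta,\theta'\in\Theta$. Let
$f^t=\varphi^t\circ e^t$, where $e^t:\R^p\to\R^d$ is $C$-Lipschitz. Suppose that
each surrogate of $f^t$ built at a point $\kappa$ has the form $g\circ e^t$,
where $g$ is an upper $L$-surrogate of $\varphi^t$ at $e^t(\kappa)$. Then, almost
surely, $f(\theta_n)$ converges and
\[
  \liminf_{n\to\infty}\ \inf_{\theta\in\Theta\setminus\{\theta_n\}}
  \frac{\nabla f(\theta_n,\theta-\theta_n)}{\|\theta-\theta_n\|}\ge0 .
\]
\end{proposition}
\begin{proof}
Write $h_n^t\defin g_n^t-f^t\ge0$, $m_n\defin\barg_n(\theta_n)$, and
$\varepsilon_n\defin m_n-f(\theta_n)=\frac1T\sum_th_n^t(\theta_n)$.

\step{Convergence of the values}
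A new surrogate is exact at the point where it is built, so
\[
  m_{n+1}\le\barg_{n+1}(\theta_n)=m_n-\frac1Th_n^{t_{n+1}}(\theta_n).
\]
Since $m_n\ge\inf_\Theta f$, the sequence $(m_n)$ converges. Taking expectations
and summing gives $\E\sum_n\varepsilon_n\le T(m_0-\inf_\Theta f)$. Hence, almost
surely, $\varepsilon_n\to0$ and $f(\theta_n)=m_n-\varepsilon_n$ converges.

\step{Stationarity}
Let $n\ge1$, $\theta\in\Theta$, and $r\defin\|\theta-\theta_n\|$. The function
$h_n^t$ is a non-negative $L$-smooth function composed with $e^t$.
By~\eqref{eq:descent} and Lemma~\ref{lem:self},
\[
  h_n^t(\theta)-h_n^t(\theta_n)\le Cr\sqrt{2Lh_n^t(\theta_n)}+\frac L2C^2r^2 .
\]
Average over $t$, using the concavity of the square root and
$\barg_n(\theta)\ge\barg_n(\theta_n)$, to obtain
\[
  f(\theta)-f(\theta_n)\ge-Cr\sqrt{2L\varepsilon_n}-\frac L2C^2r^2 .
\]
Divide by $r$ and let $\theta$ tend to $\theta_n$ along a segment. The infimum in
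the statement is then at least $-C\sqrt{2L\varepsilon_n}$, which tends to zero
almost surely.
\end{proof}

The first step is that of~\cite{mairal}; the second merges its two stationarity
arguments. The original statements refer back to a batch result that also
asserts that $f(\theta_n)$ is monotone. Only convergence is proved there for
MISO, and monotonicity can indeed fail (Appendix~\ref{app:examples}).

\subsection{Convex analysis}
The proof in~\cite{mairal} follows the distances from $\theta^\star$ to the $T$
points at which the surrogates were built. It is enough to follow the single
number $\barg_n(\theta^\star)$.

\begin{proposition}[Rates for strongly convex surrogates]\label{prop:convex}
Let $f$ be convex, and let all surrogates be $\rho$-strongly convex upper
$L$-surrogates, with $\rho\ge L$. For $n\ge1$, the point
$\bar\theta_n\defin\frac1n\sum_{i=1}^n\theta_i$ satisfies
\[
  \E[f(\bar\theta_n)-f^\star]\le\frac{LT\|\theta_0-\theta^\star\|^2}{2n}.
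\]
If $f$ is $\mu$-strongly convex, then also
\begin{equation}\label{eq:slow}
  \E[f(\theta_n)-f^\star]\le
  \Big(1-\frac{\rho+\mu-L}{T(\rho+\mu)}\Big)^{n-1}\frac{L\|\theta_0-\theta^\star\|^2}{2}.
\end{equation}
\end{proposition}
\begin{proof}
Let $u_n\defin\E[\barg_n(\theta^\star)-f^\star]$,
$r_n\defin\E[f(\theta_n)-f^\star]$, and
$d_n\defin\frac12\E\|\theta_n-\theta^\star\|^2$. By~\eqref{eq:upper}, we have
$u_n\ge0$ and $u_1\le Ld_0$. For $n\ge1$,
\[
  r_n+\rho d_n\le u_n
  \qquad\text{and}\qquad
  u_{n+1}\le\Big(1-\frac1T\Big)u_n+\frac LTd_n .
\]
The first inequality holds because $\theta_n$ minimizes the $\rho$-strongly
convex function $\barg_n\ge f$. The second follows from~\eqref{eq:upper}, since
each surrogate is rebuilt at $\theta_n$ with probability $1/T$.

As $L\le\rho$, they give $r_n\le T(u_n-u_{n+1})$. Hence $\sum_{n\ge1}r_n\le TLd_0$,
and Jensen's inequality proves the first claim. If $f$ is $\mu$-strongly convex,
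then $r_n\ge\mu d_n$, so $d_n\le u_n/(\rho+\mu)$. Inserting this into the
recursion for $u_n$ and using $r_n\le u_n$ proves~\eqref{eq:slow}.
\end{proof}

The factor in~\eqref{eq:slow} is the one derived within the proof
of~\cite[Proposition~3.3]{mairal}. The statement there replaces it by
$1-2\mu/(T(\rho+\mu))$. This follows from~\eqref{eq:slow} when $\rho\ge L+\mu$.
That condition holds in the intended application to proximal gradient surrogates
with $L_0$-smooth, $\mu$-strongly convex smooth parts, where $\rho=L_0$ and
$L=L_0-\mu$. Under the sole assumption $\rho\ge L$, the rate stated there is
false (Appendix~\ref{app:examples}).

\section{Conclusion}\label{sec:ccl}
An iteration of MISO$\mu$ adds to a quadratic the tangent of a non-negative
smooth function, with weight $1/T$. The height of the tangent raises the minimum
by a term of order $1/T$, its slope lowers it by a term of order $1/T^2$, and
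the height controls the slope. This accounts for the linear rate, for the exact
condition $T>L/\mu-1$, and for the proximal extension. The
inequality~\eqref{eq:key} holds for every sequence of indices, so it may also be
useful for studying sampling without replacement.

\appendix
\section{Standard definitions}\label{app:defs}
The directional derivative of $f$ at $\theta$ along $z$ is
$\nabla f(\theta,z)\defin\lim_{s\downarrow0}(f(\theta+sz)-f(\theta))/s$.

A function $g$ is $\mu$-strongly convex, for $\mu>0$, if
$g-\frac\mu2\|\cdot\|^2$ is convex. Equivalently, for all $\theta,\kappa$ in its
domain and all $s\in(0,1]$,
\[
  g(\theta)\ge g(\kappa)+\frac{g(\kappa+s(\theta-\kappa))-g(\kappa)}{s}
  +(1-s)\frac\mu2\|\theta-\kappa\|^2 .
\]
Letting $s$ tend to $0$ gives the two facts used in the text. First,
$f^t\ge q_\kappa^t$. Second, if $\kappa$ minimizes $g$ on a convex set
containing~$\theta$, then $g(\theta)\ge g(\kappa)+\frac\mu2\|\theta-\kappa\|^2$.

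\section{Two counterexamples}\label{app:examples}
\paragraph{The objective may increase.}
Take $T=2$, $\Theta=\R^2$, $f^1(a,b)=f^2(a,b)=a^2+b^2$, and $\theta_0=(1,0)$. At
iterations $0$ and~$1$, use $f^1+b^2$ and $f^2+(a+b-1)^2$, which are upper
$4$-surrogates at $\theta_0$. Then $\theta_1=(3/11,2/11)$. If $t_2=1$, use $f^1$
as its own surrogate. Then $\theta_2=(1/4,1/4)$, and
$f(\theta_2)=1/8>13/121=f(\theta_1)$.

\paragraph{The rate $1-2\mu/(T(\rho+\mu))$ may fail for $\rho=L$.}
Take any $T$, $L\ge\mu$, $\Theta=\R$, $f^t(\theta)=\frac\mu2\theta^2$, and
$\theta_0\ne0$. The surrogates $f^t(\theta)+\frac L2(\theta-\kappa)^2$ satisfy
the assumptions of Proposition~\ref{prop:convex} with $\rho=L$. Let $s_n$ be the
mean of the $T$ points $\kappa$ stored at iteration $n\ge1$. Then $s_1=\theta_0$,
$\theta_n=Ls_n/(L+\mu)$, and
\[
  \E[s_{n+1}]=\Big(1-\frac1T\Big)\E[s_n]+\frac1T\E[\theta_n]=(1-a)\,\E[s_n],
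  \qquad a\defin\frac{\mu}{T(L+\mu)} .
\]
By Jensen's inequality, $\E[f(\theta_n)-f^\star]\ge c\,(1-a)^{2n}$ for some
$c>0$. Since $(1-a)^2>1-2a\ge0$, this is not $O((1-2a)^n)$.

\end{document}
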